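# Multi-Packet Updates in Multihop Networks: The Worst-Case Age Gap to the Cut-Set Bound Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an update fits in one packet and transmission times are exponential, the preemptive Last-Generated First-Served (LGFS) policy is known to minimize the age of information at all nodes of a multihop network at once. We study updates of $k$ packets, which may be pipelined, split over routes and coded, in a single-source, interference-free network with $m$ links. The topology, the update arrivals and the times at which links can carry packets are arbitrary. The benchmark is a cut-set bound on the age that holds even for codes that know the future.

We give a local policy whose average age at every node is $O(\log m)$ times the root mean square of this bound. With exponential transmission times, this is $O(\log m)$ times the smallest average age that the node can have under any code. On trees, a deterministic uncoded version is within a constant factor. These guarantees assume a common clock and neglect header overhead.

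The logarithm is necessary. On certain networks with $k=\Theta(\log^2 m)$, every causal code loses $\Omega(\log m)$ at some node. On certain networks with exponential links and only $k=2$, every code loses $\Omega(\log m/\log\log m)$.

## I. Introduction

Remote driving, cooperative perception and live monitoring need recent copies of large objects such as images and maps. Recency is measured by the *age of information* [1]. A node whose newest complete update was generated at time $U(t)$ has age $\Delta(t)=t-U(t)$.

Bedewy, Sun and Shroff [2] showed that, with exponential transmission times, preemptive LGFS is age-optimal at all nodes simultaneously, for any topology and any arrivals. They later proved near-optimality of non-preemptive LGFS on trees with New-Better-than-Used transmission times [3]. The age in memoryless networks was computed in [4]–[6], and interference was studied in [7]. In these works an update crosses a link as one indivisible packet.

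Less is known about large updates. Competitive scheduling of updates of arbitrary size was studied for one link in [8]. Particular codes were analyzed for an erasure channel in [9], and for multihop and multipath connections in [10]. Network coding delivers a *fixed* message at the min-cut rate [11]–[13], also over time-varying links [14]. This does not settle the age problem, because the message keeps changing. Pieces that take different routes are useful only if they belong to the same update, a difficulty that also arises in distributed storage [15]. Moreover, a well-connected node wants the network to move on to the next update while a poorly connected node is still collecting the last one.

In this paper, we ask how much of the simultaneous optimality in [2] survives when each update has $k$ packets and all codes are allowed. We consider one source and $m$ non-interfering links, with a common clock and free headers. Our contributions are as follows.

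- We introduce the Dyadic Snapshot (DS) policy, which uses no link statistics, routing tables or end-to-end feedback. For every topology and every pattern of link availability, its age distribution at every node is within a scale factor $O(\log(m/\varepsilon))$ of the cut-set bound, up to a factor 3 and an additive $\varepsilon$ in the tail probabilities. Its average age is $O(\log m)$ times the root mean square of the bound (Theorem 1). For exponential links, it is $O(\log m)$ times the optimal average age (Corollary 1).
- On trees, an uncoded version is within an absolute constant of every code, whatever the depth, the update size and the link availability (Theorem 2).
- The order $\log m$ cannot be improved by any causal policy, even a centralized one (Theorem 3, with $k=\Theta(\log^2 m)$). With the exponential links of [2], passing from $k=1$ to $k=2$ already raises the worst-case factor from 1 to $\Omega(\log m/\log\log m)$ (Theorem 4).

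Several ingredients are borrowed. The dyadic priorities resemble temporal layering and priority dropping in video [16], [17]. Lemma 5 is the standard analysis of random linear codes [12], [13]. Lemma 7 adapts the "pay multiplexing only once" argument of network calculus [18]. The lower bounds use entropy telescoping, as in priority encoding [19] and degraded broadcast channels with feedback [20]. Unlike in those problems, the update that a receiver decodes is not prescribed and may depend on the channel realization. For $k=1$ this freedom removes the loss entirely.

## II. Model and Formulation

### A. Notations and Definitions

Fix a horizon $T>0$. For a possibly random function $f\ge0$, let

$$\langle f\rangle=\frac1T\,\mathbb E\int_0^T f(t)\,dt,\qquad \|f\|=\langle f^2\rangle^{1/2},\qquad P_T[f>x]=\langle \mathbf 1\{f>x\}\rangle .$$

Thus $P_T[f>x]$ is the expected fraction of time that $f$ exceeds $x$. We write $\log$ for $\log_2$.

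### B. Network Model

The network is a directed graph with $m$ links and a gateway node 0. Update $i\ge1$ is generated at time $s_i\ge0$ and reaches the gateway at time $a_i\ge s_i$, possibly out of order. A packet has $B$ bits. The contents $W_i$ of the updates are independent uniform strings of $kB$ bits. All nodes initially hold an update 0 with $s_0=0$.

Each link has a sequence of *opportunities*. An opportunity is an interval $[b,c]$ with $0<b\le c$: the link accepts one packet at time $b$ and delivers it at time $c$. Each link delivers in the order in which it accepts. A bounded interval contains finitely many arrivals and opportunities, and different opportunities have no common endpoint.

Arrivals and opportunities are otherwise arbitrary. They may be random and correlated across links and time, provided that they are independent of the contents and of the policy's random bits. A preemptive link with exponential transmission times delivers whichever packet is in service at the points of a Poisson process. The exponential links of [2] therefore correspond to independent Poisson opportunities with $b=c$.

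### C. Scheduling Policy

For each opportunity, a policy chooses a function that maps the data available at the link's origin to a packet. The function need not be linear and may mix updates. Its choice may depend on timing information and random bits, but not on the contents. Receivers know which functions were used; that is, headers are free. A node *holds* update $i$ if its data determine $W_i$.

Let $\Pi$ be the set of all such policies, including those that know all future arrivals and opportunities. A policy is **causal** if each choice depends only on random bits and on the past and present timing information of the whole network.

### D. Performance Metric

Let $U_v(t)$ be the largest generation time of an update held by node $v$ at time $t$. The age at $v$ is $\Delta_v(t)=t-U_v(t)$.

A *journey* to $v\ne0$ is a sequence of opportunities along a path from 0 to $v$, each starting after the previous one ends. For an interval $I$, let $F_v(I)$ be the largest number of journeys to $v$ that lie in $I$ and share no opportunity. Define

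$$g_v(t)=\min\big(\{x\ge 0:F_v([t-x,t])\ge k\}\cup\{t\}\big),\qquad \Delta_v^*(t)=t-U_0\big(t-g_v(t)\big).$$

We call $\Delta^*_v$ the *cut-set age*. It satisfies $\Delta_v^*\ge g_v$ and $\Delta_v^*\ge\Delta_0$.

**Lemma 1.** *Every policy in $\Pi$ has $\Delta_v(t)\ge\Delta_v^*(t)$ for all $v\neq0$ and all $t$.*

*Proof.* See Appendix A. ∎

For $k=1$, sending the freshest packet at every opportunity attains this bound at all nodes, since each journey carries an update at least as fresh as the gateway's update at its start. This is the sample-path content of [2, Theorem 1].

## III. Near Age-Optimality Results

We first treat general topologies, then trees, and finally show that the logarithmic factor is necessary.

### A. General Topologies

For a dyadic rational $s>0$, its *level* $\nu(s)$ is the largest integer $j$ such that $s$ is a multiple of $2^j$. *Snapshot $s$* is a copy of the freshest update at the gateway at time $s$. It is *live* during $(s,s+2^{\nu(s)}]$.

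If $s<s'$ are live at the same time, then $s'$ lies strictly between consecutive multiples of $2^{\nu(s)}$, so $\nu(s')<\nu(s)$. Hence, among live snapshots, older means strictly higher level, and each has only finitely many older ones.

The **coded DS policy** has an integer parameter $R\ge1$. Each packet is divided into $R$ *symbols*, so a snapshot has $K=kR$ symbols. Symbols are vectors over the field $\mathbb F$ of size $2^{R+\lceil\log K\rceil}$; we assume that $B$ is a multiple of $R\log|\mathbb F|$. Nodes send linear combinations of the symbols of one snapshot, described by coefficient vectors in $\mathbb F^K$.

Let $V_u(s)$ be the span of the coefficient vectors of snapshot $s$ that node $u$ has received, with $V_0(s)=\mathbb F^K$. For a link $e$ leaving $u$, let $V_e(s)\subseteq V_u(s)$ be the span of those already sent on $e$. A live snapshot is *pending* at $e$ if $V_e(s)\ne V_u(s)$.

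> **Algorithm 1: Coded DS policy at a link $e$ leaving node $u$.** At the start of each opportunity:
> 1. Select the $R$ oldest pending snapshots, or all of them if there are fewer.
> 2. For each selected $s$, draw a vector uniformly from $V_u(s)\setminus V_e(s)$, put the corresponding symbol in the packet, and add the vector to $V_e(s)$.
> 3. Send the packet, with the snapshot times and vectors in its header.

**Theorem 1.** *For every topology, all arrivals and opportunities, every $T$, every node $v\neq0$ and every $d>0$, the coded DS policy satisfies*

$$P_T[\Delta_v>33Rd]\le 3\,P_T[\Delta_v^*>d]+m2^{1-R}.\tag{1}$$

*If $R\ge3\log m+5$, then also*

$$\langle\Delta_v\rangle\le 2\langle\Delta_0\rangle+1664\,R\,\|g_v\|\le1666\,R\,\|\Delta_v^*\|.\tag{2}$$

**Corollary 1.** *If the opportunities are independent Poisson processes with arbitrary rates, and $R=\lceil3\log m\rceil+5$, then the coded DS policy satisfies, at every node $v\ne0$,*

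$$\langle\Delta_v\rangle\le3330\,R\,\inf_{\pi\in\Pi}\langle\Delta_{v,\pi}\rangle .$$

*Proof.* See Appendix B. ∎

Taking $R=\lceil\log(2m/\varepsilon)\rceil$ makes the last term of (1) at most $\varepsilon$. The infimum in Corollary 1 is taken separately for each node, so one policy competes with all codes dedicated to a single destination. The factor does not depend on $k$, on the horizon or on the spread of the link rates. We have not optimized the constants.

DS serves the oldest live data first, which is the reverse of LGFS. To see why this works, consider a node that needs a new snapshot every $L$ time units. A link can refuse that snapshot only while serving another whose lifetime is at least $2^RL$. Such snapshots are so rare that they can occupy all $m$ links without much effect.

### B. Trees and Fixed Routes

In the **uncoded DS policy**, each snapshot consists of its $k$ original packets. At each opportunity, a link considers the packets of live snapshots that its origin has and that it has not yet sent. It sends one that belongs to the oldest snapshot. This policy is deterministic and has no parameter.

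For a path $Q$ from 0 to $v$, define $F_Q$, $g_Q$ and $\Delta_Q^*$ as before, using only journeys along $Q$.

**Theorem 2.** *For every topology, all arrivals and opportunities, every $T$, every path $Q$ from 0 to $v\ne0$ and every $d>0$, the uncoded DS policy satisfies*

$$P_T[\Delta_v>25d]\le5\,P_T[\Delta_Q^*>d].\tag{3}$$

*In particular, on a tree rooted at the gateway, $\langle\Delta_v^p\rangle\le5\cdot25^p\,\inf_{\pi\in\Pi}\langle\Delta_{v,\pi}^p\rangle$ for all $v$ and all $p>0$.*

*Proof.* See Appendix C. ∎

Thus neither depth nor irregular links force more than a constant loss. A growing loss requires a benchmark that combines several routes.

### C. Lower Bounds

**Theorem 3.** *There are two-hop networks with arbitrarily large $m$, random opportunities, $k=\Theta(\log^2m)$ and a period $T_0$ with the following property. For every causal policy and every positive multiple $T$ of $T_0$, some node $v$ has*

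$$P_T\Big[\Delta_v>\frac{\log m}{192}\,\|\Delta_v^*\|\Big]\ge\frac14 .$$

*Proof.* See Appendix D. ∎

At that node, $\langle\Delta_v\rangle\ge\|\Delta_v^*\|(\log m)/768$. Together with (2), this shows that the best factor a causal policy can guarantee at all nodes, relative to $\|\Delta^*_v\|$, is $\Theta(\log m)$.

**Theorem 4.** *There are a constant $c>0$ and two-hop networks with arbitrarily large $m$, independent Poisson opportunities, $k=2$ and a period $T_0$ with the following property. For every policy in $\Pi$, causal or not, and every positive multiple $T$ of $T_0$, some node $v$ has*

$$P_T\Big[\Delta_v>\frac{c\log m}{\log\log m}\,\|\Delta_v^*\|\Big]\ge\frac14 .$$

*Proof.* See Appendix E. ∎

## IV. Examples

Three examples show that direct uses of LGFS lose much more than a logarithm. In each, an update is generated and reaches the gateway at every integer time. Each link has instantaneous opportunities one time unit apart.

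1. *LGFS on packets.* Take one link and $k=2$. A link that always sends a packet of the freshest update never completes an update, although $\Delta^*\le3$.
2. *Forwarding whole updates.* Take $k\ge2$ and a line of $m$ links whose opportunities form one journey in each unit interval. Then $\Delta^*\le k+1$ at the last node. If nodes forward only complete updates, its age is at least $\min\{t,m(k-1)\}$.
3. *Pipelining along one route.* Take $k$ disjoint two-hop routes to a destination, each with one journey in each unit interval. Then $m=2k$ and $\Delta^*\le2$. If each update must arrive over a single route, the age is at least $\min\{t,k-1\}$.

The loss is unbounded in the first example and $\Omega(m)$ in the other two.

## V. Conclusion

For one flow of equal-size, multi-packet updates in an interference-free network, the exact simultaneous optimality of LGFS is replaced by a logarithmic gap to the cut-set bound. A local policy attains this order, and no causal policy improves it in the worst case. On trees the gap is constant.

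Two questions remain. For exponential links, the bounds differ by a factor $\log\log m$. For arbitrary opportunities on general topologies, (2) compares with the root mean square of the cut-set age, and we have not proved a comparison with its mean.

## Appendix A: Proof of Lemma 1 and Two Preliminary Lemmas

*Proof of Lemma 1.* Suppose that $v$ holds update $i\ge1$ at time $t$. Fix the timing, the random bits and all contents except $W_i$. Form the acyclic time-expanded graph, with infinite-capacity arcs for storage and a unit-capacity arc for each opportunity. A walk that revisits a node can wait there instead, so the maximum flow from $(0,a_i)$ to $(v,t)$ is $F=F_v([a_i,t])$.

Take a cut consisting of $F$ opportunities. Since $W_i$ enters only at $(0,a_i)$, induction in time shows that all data on the sink side are functions of the $F$ packets crossing the cut. These data determine $W_i$, so $F\ge k$. Hence $a_i\le t-g_v(t)$ and $s_i\le U_0(t-g_v(t))$. ∎

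Given $d>0$, call an interval *slow* if $g_v>d$ on more than half of it. Disjoint slow intervals in $[0,T]$ have total length at most twice the measure of $\{t\le T:g_v(t)>d\}$.

**Lemma 2.** *If $I=(a,a+L]$, with $a\ge0$, is not slow, then $F_v(I)\ge k\,(L/(2d)-1)$.*

*Proof.* The set $E=\{t\in(a+d,a+L]:g_v(t)\le d\}$ has measure $|E|\ge L/2-d$. Each $t\in E$ exceeds $d$, so $[t-d,t]\subseteq I$ contains $k$ disjoint journeys. For $d'>d$, averaging shows that some translate of $d'\mathbb Z$ has at least $|E|/d'$ points in $E$. Their intervals are disjoint, so $F_v(I)\ge k|E|/d'$. Let $d'\downarrow d$. ∎

Under either DS policy, let $z_v(t)=t-s$, where $s$ is the latest snapshot that $v$ has completely recovered by time $t$, with $s=0$ if there is none. For $L=2^j$ and $n\ge1$, snapshot $nL$ is live throughout the *window* $I_n=(nL,(n+1)L]$. The window *fails* if $v$ has not recovered that snapshot by time $(n+1)L$. We count only windows contained in $[0,T]$.

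**Lemma 3.** *For $x,y\ge0$,*

$$P_T[z_v>2L]\le\frac LT\,\mathbb E[\#\text{failed windows}],\qquad P_T[\Delta_v>x+y]\le P_T[z_v>x]+P_T[\Delta_0>y].$$

*Proof.* We have $z_v\le2L$ on $[0,2L]$, and also on $I_{n+1}$ unless $I_n$ fails. This gives the first bound. For the second, $\Delta_v(t)\le x$ when $t\le x$. If $t>x$ and $z_v(t)\le x$, then $U_v(t)\ge U_0(t-x)$, so $\Delta_v(t)\le x+\Delta_0(t-x)$. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

Put $\eta=m2^{-R}$. Both parts of the theorem follow from one estimate.

**Lemma 4.** *For every $d>0$ and every integer $\ell\ge1$,*

$$P_T[z_v>32\ell Rd]\le2P_T[g_v>d]+\frac{\eta}{\ell}\,2^{-\lfloor\ell/m\rfloor}+\eta^\ell.\tag{4}$$

It suffices to prove (4) for fixed arrivals and opportunities, and then average. Give each snapshot its own independent random bits. Since older snapshots have priority, the evolution of the snapshots older than $s$ depends only on their own bits.

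Fix $L=2^j$. An opportunity starting in $I_n$ is *blocked* if at least $R$ snapshots older than $nL$ are then pending at its link. At an unblocked opportunity, snapshot $nL$ is served whenever it is pending. We use two lemmas.

**Lemma 5.** *Condition on the bits of the snapshots older than $nL$. If $I_n$ contains $\ell K$ disjoint journeys to $v$ with no blocked opportunity, then it fails with probability at most $\eta^\ell$.*

*Proof.* Divide the journeys into $\ell$ groups of $K$, and omit the argument $nL$ from the spans. For each group we maintain a basis of $\mathbb F^K$, with one vector per journey. Each vector is available at the node its journey has reached. Start with the standard basis at the gateway, and process opportunities in order of their start times.

Suppose that a journey next uses link $e$ out of node $u$. Let $H$ be the hyperplane spanned by the other $K-1$ vectors of its group. Then $V_u\not\subseteq H$. There are two cases.

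*Case 1: $V_e\not\subseteq H$.* Replace the journey's vector by one in $V_e\setminus H$. Since deliveries are in order, it is available at the next node when this opportunity ends.

*Case 2: $V_e\subseteq H$.* The snapshot is pending, so it is served. The vector drawn lies in $H$ with conditional probability

$$\frac{|V_u\cap H|-|V_e|}{|V_u|-|V_e|}\le\frac1{|\mathbb F|}.$$

If it does, abandon the group. Otherwise use it as the journey's new vector.

A group that is never abandoned brings a basis to $v$. Each group has at most $Km$ opportunities, and different groups share none. A union bound over one opportunity from each group shows that all groups are abandoned with probability at most $(Km/|\mathbb F|)^\ell\le\eta^\ell$. ∎

**Lemma 6.** *At most $(T/L)(\eta/\ell)2^{-\lfloor\ell/m\rfloor}$ windows have more than $2\ell K$ blocked opportunities, counted over all links.*

*Proof.* Charge a blocked opportunity to the oldest snapshot that it serves. Levels of live snapshots strictly increase with their age, so this snapshot has level at least $j+R$. Each service increases the dimension of $V_e(s)$, so a snapshot receives at most $mK$ charges in total.

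Let $r=\lfloor\ell/m\rfloor$. During one window, at most one snapshot of each level $i\ge j$ is live. The levels $j+R,\ldots,j+R+r-1$ therefore receive at most $rmK\le\ell K$ charges in that window. A window with more than $2\ell K$ blocked opportunities must make more than $\ell K$ charges to levels at least $j+R+r$.

There are at most $T/(2^{R+r}L)$ snapshots of those levels in $(0,T]$. Hence there are at most $mKT/(2^{R+r}L\,\ell K)$ such windows. ∎

*Proof of Lemma 4.* Let $L$ be the power of two in $[8\ell Rd,16\ell Rd)$. By Lemma 2, a window that is not slow contains at least $k(4\ell R-1)\ge3\ell K$ disjoint journeys. If it has at most $2\ell K$ blocked opportunities, then at least $\ell K$ of these journeys are unblocked, and Lemma 5 applies.

Slow windows, the windows counted in Lemma 6, and coding failures thus contribute the three terms of (4), through Lemma 3. ∎

*Proof of Theorem 1.* Take $\ell=1$ in (4), and $x=32Rd$, $y=d$ in Lemma 3. Since $g_v,\Delta_0\le\Delta_v^*$, we obtain (1).

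For (2), put $\gamma=\|g_v\|$ and use (4) with $d=\gamma\ell^2$. Markov's inequality gives $P_T[g_v>d]\le\ell^{-4}$. Integrate the tail of $z_v$ between the points $32R\gamma\ell^3$, using $(\ell+1)^3-\ell^3\le7\ell^2$:

$$\frac{\langle z_v\rangle}{32R\gamma}\le1+14\sum_{\ell\ge1}\ell^{-2}+7\eta\sum_{\ell\ge1}\ell\,2^{-\lfloor\ell/m\rfloor}+7\sum_{\ell\ge1}\ell^2\eta^\ell .$$

The second sum is at most $m^2\sum_{r\ge0}(r+1)2^{-r}=4m^2$, and $\eta\le1/(32m^2)$. The right side is therefore less than $1+23.1+0.9+0.3<26$, so $\langle z_v\rangle\le832R\gamma$.

Integrating Lemma 3 with $x=y$ gives $\langle\Delta_v\rangle\le2\langle z_v\rangle+2\langle\Delta_0\rangle$. This proves (2). ∎

*Proof of Corollary 1.* Extend the Poisson processes to negative times. Then $g_v(t)$ is distributed as $Y=\min\{G,t\}$, where $G$ is the look-back time needed to find $k$ disjoint journeys. The law of $G$ does not depend on $t$.

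If an interval contains fewer than $k$ disjoint journeys, so does each of its subintervals. Independent increments therefore give $\mathbb P[Y>x+y]\le\mathbb P[Y>x]\,\mathbb P[Y>y]$. Integrating over $x,y\ge0$ gives $\mathbb EY^2\le2(\mathbb EY)^2$.

The function $\varphi(t)=\mathbb E\min\{G,t\}$ is nondecreasing and concave with $\varphi(0)=0$. Hence $\varphi(T)\le2\langle g_v\rangle$, and

$$\|g_v\|^2\le2\varphi(T)\langle g_v\rangle\le4\langle g_v\rangle^2 .$$

Now apply (2) and Lemma 1. ∎

## Appendix C: Proof of Theorem 2

Fix the arrivals and opportunities, and let $L=2^j$. Call a packet *major* if its snapshot time is a multiple of $L$. Packets of different snapshots are regarded as distinct. A link sends a major packet whenever it has an unsent live one, since live major snapshots are older than all other live snapshots.

**Lemma 7.** *If $I_n$ fails, then there is an $n'$ with $1\le n'\le n$ and*

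$$F_Q\big((n'L,(n+1)L]\big)<k(n-n'+1).$$

*Proof.* Number the nodes of $Q$ as $0,\ldots,h$, with link $i$ entering node $i$. Set $r_h=(n+1)L$ and work backward. Among the opportunities of link $i$ that end by $r_i$, take the last one carrying no major packet. Let $r_{i-1}$ be its start time, or 0 if there is none.

Let $C_i$ be the set of opportunities of link $i$ that start after $r_{i-1}$ and end by $r_i$. All of them carry major packets. The priority rule and in-order delivery imply the following.

> (∗) If a major packet is at node $i-1$ and is live at time $r_{i-1}$, then it was sent on link $i$ before $r_{i-1}$. It is therefore not carried in $C_i$, and it reaches node $i$ by time $r_i$.

Let $C=\bigcup_iC_i$. We draw three consequences.

1. *No packet is carried twice in $C$.* A link sends each packet at most once. Suppose that a packet is carried in $C_{i'}$ and in $C_i$, with $i'<i$. It is at node $i'$ by time $r_{i'}$ and is live throughout $[r_{i'},r_{i-1}]$. Applying (∗) to links $i'+1,\ldots,i$ gives a contradiction.
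2. *No packet of a snapshot $s<r_0$ is carried in $C$.* This is the same argument, started at the gateway.
3. *Some packet of snapshot $nL$ is not carried in $C$, and $nL\ge r_0$.* Take a packet of this snapshot that is missing at $v$ at time $r_h$. It is live throughout $I_n$. If it were carried in $C$, or if $nL<r_0$, repeated use of (∗) would bring it to $v$ by $r_h$.

Let $n'L$ be the first positive multiple of $L$ that is at least $r_0$. The three statements give $n'\le n$ and $|C|<k(n-n'+1)$.

Finally, every journey along $Q$ in $(r_0,r_h]$ meets $C$. Indeed, take the first $i$ whose opportunity in the journey ends by $r_i$. This opportunity starts after $r_{i-1}$, so it belongs to $C_i$. Hence at most $|C|$ such journeys are disjoint. ∎

*Proof of Theorem 2.* Let $L$ be the power of two in $[6d,12d)$, and define slow windows using $g_Q$. By Lemma 2, applied to the network $Q$, every other window contains at least $2k$ disjoint journeys. By Lemma 7, each failed window therefore ends a block of consecutive windows more than half of which are slow.

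Select the block of the last failed window, and repeat on the windows before that block. The selected blocks are disjoint and cover all failed windows. Thus there are at most twice as many failed windows as slow windows.

Lemma 3 now gives $P_T[z_v>24d]\le4P_T[g_Q>d]$, and then (3). On a tree, $\Delta_Q^*=\Delta_v^*$. Integrating (3) and using Lemma 1 gives the moment bound. ∎

## Appendix D: Proof of Theorem 3

In this appendix and the next, entropies are measured in packets. They are computed with the opportunities and the policy's random bits fixed, so they are themselves random variables. For a window $I$, let $W_{<I}$ denote the contents of update 0 and of all updates arriving before $I$.

A destination *succeeds* in $I$ if, by the end of $I$, it holds an update $q\ge1$ generated in $I$. Otherwise its age exceeds $|I|/2$ on the second half of $I$. Consequently, if $[0,T]$ is divided into windows of length $D$ and the average success probability is below $1/2$, then

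$$P_T[\Delta_v>D/2]\ge1/4.\tag{5}$$

**The network.** Fix an integer $J\ge3$, and for $1\le j\le J$ put

$$k=16J^2,\qquad p_j=2^{j-J},\qquad D_j=J^3/p_j,\qquad M=T_0=D_1 .$$

The gateway has a link to each of $M$ relays, and each relay has a link to each of $J$ destinations. Thus $m=M(J+1)$, which gives $J\le\log m\le3J$. Also $\ln(M+1)\le2J$.

Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $[0,1]$. Within slot $t$, the interval $(t-1,t)$, the following instantaneous events occur in order:

1. Update $t$ is generated and reaches the gateway.
2. The gateway has one opportunity to relay $t\bmod M$. Call the packet $X_t$.
3. This relay has one opportunity to each destination $j$ with $\xi_t\le p_j$.

Each slot with $\xi_t\le p_j$ provides a journey to destination $j$. Hence $\Delta_j^*$ is at all times stochastically at most $1+G$, where $G$ is the number of Bernoulli($p_j$) trials needed for $k$ successes. Since $\mathbb EG^2\le(k^2+k)/p_j^2$,

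$$\|\Delta_j^*\|\le2k/p_j=32D_j/J.\tag{6}$$

For a window $I$ of at most $M$ slots, define

$$H_j(I)=H\big((X_t)_{t\in I,\ \xi_t\le p_j}\mid W_{<I}\big).$$

For $q\in I$, define $H_j^q(I)$ by conditioning also on $W_q$. Put $H_j^\varnothing=H_j$. The next lemma compares neighboring destinations for all $q$ at once, which allows the decoded update to be chosen adaptively.

**Lemma 8.** *Let $j<J$, and let $I$ have $D_j$ slots. Under any causal policy,*

$$Z=\max_{q\in I\cup\{\varnothing\}}\Big(\tfrac12H_{j+1}^q(I)-H_j^q(I)\Big)\quad\text{satisfies}\quad\mathbb EZ\le k/8 .$$

*Proof.* Fix $q$, and call the corresponding difference $Z^q$. By the chain rule, $H_j^q(I)=\sum_{t\in I}\mathbf 1\{\xi_t\le p_j\}\,\alpha_j(t)$, where

$$\alpha_j(t)=H\big(X_t\mid W_{<I},W_q,(X_{t'})_{t'\in I,\ t'<t,\ \xi_{t'}\le p_j}\big)\in[0,1].$$

Here $W_\varnothing$ is empty. By causality, $\alpha_j(t)$ is determined by $\xi_1,\ldots,\xi_{t-1}$ and the policy's bits. Conditioning reduces entropy, so $\alpha_{j+1}(t)\le\alpha_j(t)$. Therefore

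$$Z^q\le\sum_{t\in I}\alpha_j(t)\chi_t,\qquad\chi_t=\tfrac12\mathbf 1\{\xi_t\le2p_j\}-\mathbf 1\{\xi_t\le p_j\}.$$

The variable $\chi_t$ takes each of the values $\pm\frac12$ with probability $p_j$, and is otherwise 0. For $0<\theta\le2$, the conditional expectation of $e^{\theta\alpha_j(t)\chi_t}$ given the past is at most

$$1+2p_j(\cosh(\theta/2)-1)\le e^{p_j\theta^2/2}.$$

Thus $\mathbb Ee^{\theta Z^q}\le e^{J^3\theta^2/2}$. There are at most $M+1$ choices of $q$. Jensen's inequality with $\theta=2/J$ gives

$$\mathbb EZ\le\frac{\ln(M+1)+J^3\theta^2/2}{\theta}\le2J^2=\frac k8 .\qquad∎$$

*Proof of Theorem 3.* For each $j$, divide $[0,T]$ into windows of $D_j$ slots. Let $\sigma_j$ be the average success probability of destination $j$ over these windows, and put

$$\Phi_j=\frac1{p_jT}\sum_I\mathbb E\,H_j(I)\in[0,1].$$

A relay is used at most once in a window $I$, and its earlier packets are functions of $W_{<I}$. So the data of destination $j$ at the end of $I$ are determined by $W_{<I}$ and the packets appearing in $H_j(I)$. If destination $j<J$ succeeds with update $q$, then

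$$H_j(I)=k+H_j^q(I)\ge k+\tfrac12H_{j+1}^q(I)-Z\ge\tfrac12H_{j+1}(I)+\tfrac k2-Z .$$

If it does not succeed, the choice $q=\varnothing$ gives $H_j(I)\ge\frac12H_{j+1}(I)-Z$.

Let $I'$ and $I''$ be the first and second halves of $I$. The packets sent in $I'$ are functions of $W_{<I''}$, so the chain rule gives $H_{j+1}(I)\ge H_{j+1}(I')+H_{j+1}(I'')$. Summing over the $T/D_j$ windows and using Lemma 8,

$$\Phi_j-\Phi_{j+1}\ge\frac{k}{J^3}\Big(\frac{\sigma_j}2-\frac18\Big).$$

If $\sigma_j\ge1/2$ for all $j<J$, then $1\ge\Phi_1-\Phi_J\ge2(J-1)/J>1$, a contradiction. Hence some $\sigma_j<1/2$. For this destination, (6) gives

$$D_j/2\ge\frac J{64}\,\|\Delta_j^*\|\ge\frac{\log m}{192}\,\|\Delta_j^*\|,$$

and (5) completes the proof. ∎

## Appendix E: Proof of Theorem 4

**The network.** Fix an integer $\lambda\ge2$, and put $\beta=2\lambda^2$, $J=5\lambda$, $M=\beta^J$ and $T_0=\lambda$. An update is generated and reaches the gateway at each positive multiple of $1/M$. The gateway feeds $M$ relays through Poisson links of rate 1.

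For $0\le j\le J$, partition the relays into blocks of size $\beta^j$, with each partition refining the next. For $j<J$, each block has its own destination, which every relay of the block feeds through a Poisson link of rate $M$. Then $m=M(J+1)$, so $\lambda=\Theta(\log m/\log\log m)$.

Consider a block of size $\beta^j$ and an interval of length $8\beta^{-j}$. With probability $1-5e^{-4}>0.9$, the block has at least two incoming opportunities in the first half. For the first two of them, each relay involved has, with probability above $0.9$, two opportunities to the destination in the second half. The interval therefore contains two disjoint journeys with probability above $1/2$.

Disjoint intervals are independent, and a geometric variable with success probability $1/2$ has second moment 6. Hence the block's destination $v$ satisfies

$$\|\Delta_v^*\|\le8\sqrt6\,\beta^{-j}+1/M\le21\beta^{-j}.\tag{7}$$

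For a block $A$ and a half-open interval $I$, let $X(A,I)$ be the packets sent from the gateway to $A$ during $I$. Put $H(A,I)=H(X(A,I)\mid W_{<I})$.

**Lemma 9.** *Divide $I$ into consecutive parts $I_1,\ldots,I_\beta$. Then $H(A,I)\ge\sum_iH(A,I_i)$. If the destination of $A$ succeeds in $I$, and each $X(A,I_i)$ has at most one packet, then $H(A,I)\ge1+\sum_iH(A,I_i)$.*

*Proof.* Packets sent before $I_i$ are functions of $W_{<I_i}$. The first claim follows from the chain rule.

Suppose that the destination succeeds with an update $q$ generated in $I_{i_0}$. Then $X(A,I)$ and $W_{<I}$ determine $W_q$, so

$$H(A,I)=2+H\big(X(A,I)\mid W_{<I},W_q\big)\ge2+\sum_{i\ne i_0}H\big(X(A,I_i)\mid W_{<I_i},W_q\big).$$

For $i>i_0$, $W_q$ is part of $W_{<I_i}$. For $i<i_0$, it is independent of $(X(A,I_i),W_{<I_i})$. In both cases the summand equals $H(A,I_i)$. Finally, $H(A,I_{i_0})\le1$. ∎

*Proof of Theorem 4.* For each $j$, divide $[0,T)$ into windows of length $\lambda\beta^{-j}$. There are $MT/\lambda$ pairs $(A,I)$ of a block of size $\beta^j$ and such a window. For $j<J$, let $\sigma_j$ be their average success probability. Put

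$$\Phi_j=\frac1{MT}\sum_{(A,I)}\mathbb E\,H(A,I)\in[0,1].$$

The number of packets in $X(A,I)$ is Poisson with mean $\lambda$. When $I$ is divided into $\beta$ equal parts, some part has two or more packets with probability at most $\beta(\lambda/\beta)^2/2=1/4$.

Apply Lemma 9, and then merge blocks of size $\beta^j$ into blocks of size $\beta^{j+1}$ using subadditivity of entropy. This gives

$$\Phi_j-\Phi_{j+1}\ge(\sigma_j-1/4)/\lambda .$$

No causality was used. If every $\sigma_j\ge1/2$, then $1\ge J/(4\lambda)=5/4$, a contradiction. Hence, for some $j<J$, the destination $v$ of some block of size $\beta^j$ has average success probability below $1/2$.

By (5) and (7), $P_T[\Delta_v>(\lambda/42)\|\Delta_v^*\|]\ge1/4$. Since $\lambda=\Theta(\log m/\log\log m)$, the theorem follows. ∎

## References

[1] S. Kaul, R. Yates and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

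[2] A. M. Bedewy, Y. Sun and N. B. Shroff, "Age-optimal information updates in multihop networks," *IEEE ISIT*, 2017. arXiv:1701.05711.

[3] A. M. Bedewy, Y. Sun and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, 2019. arXiv:1712.10061.

[4] R. D. Yates, "The age of information in networks: Moments, distributions, and sampling," arXiv:1806.03487.

[5] R. Nasser, I. Issa and I. Abou-Faycal, "Age distribution in arbitrary preemptive memoryless networks," arXiv:2202.01297.

[6] T. J. Maranzatto and M. Michelen, "Age of gossip from connective properties via first passage percolation," arXiv:2409.12710.

[7] V. Tripathi, R. Talak and E. Modiano, "Information freshness in multi-hop wireless networks," arXiv:2111.09217.

[8] K. Saurav and R. Vaze, "Minimizing age of information under arbitrary arrival model with arbitrary packet size," arXiv:2205.03399.

[9] R. D. Yates, E. Najm, E. Soljanin and J. Zhong, "Timely updates over an erasure channel," *IEEE ISIT*, 2017.

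[10] M. Costa, Y. Sagduyu, T. Erpek and M. Médard, "Robust improvement of the age of information by adaptive packet coding," arXiv:2012.05172.

[11] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, 2000.

[12] T. Ho et al., "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, 2006.

[13] S. Jaggi et al., "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, 2005.

[14] B. Haeupler, M. Kim and M. Médard, "Optimality of network coding with buffers," *IEEE ITW*, 2011.

[15] Z. Wang and V. R. Cadambe, "Multi-version coding: An information-theoretic perspective of consistent distributed storage," *IEEE Trans. Inf. Theory*, 2018.

[16] H. Schwarz, D. Marpe and T. Wiegand, "Overview of the scalable video coding extension of the H.264/AVC standard," *IEEE Trans. Circuits Syst. Video Technol.*, 2007.

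[17] S. Bajaj, L. Breslau and S. Shenker, "Uniform versus priority dropping for layered video," *ACM SIGCOMM*, 1998.

[18] J. B. Schmitt, F. A. Zdarsky and I. Martinovic, "Improving performance bounds in feed-forward networks by paying multiplexing only once," *GI/ITG MMB*, 2008.

[19] A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, 1996.

[20] A. El Gamal, "The feedback capacity of degraded broadcast channels," *IEEE Trans. Inf. Theory*, 1978.
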